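# On the complexity of tolerances and $\ell_p$ stability radii for $\varepsilon$-optimal solutions to min-max combinatorial optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Sierksma showed that the tolerances of $\varepsilon$-optimal solutions to a min-max problem are easy to compute exactly when the problem is easy, assuming that $\varepsilon$-optimal solutions can be found in polynomial time. We require only that one feasible solution be known, and we let all costs change simultaneously. For problems admitting arbitrary nonnegative costs and for fixed rational $\varepsilon>0$, we prove that the problem is easy if and only if its tolerances are, if and only if its $\ell_1$ or $\ell_\infty$ stability radius is, and if and only if its $\ell_p$ stability radius has a polynomial time approximation scheme. Here $1<p<\infty$ is any fixed rational. The scheme reaches relative error $\delta$ with $n^{O(\delta^{1-p})}$ optimization calls on $n$ elements, and this order of the exponent is optimal for deterministic oracle algorithms. Approximation cannot be avoided unless P = NP: for each such $p$, the exact radius is NP-hard already for the min-max cut problem.

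## 1. Introduction and motivation

The costs in a combinatorial optimization problem (COP) are often estimates, so one would like to know how large an error a chosen solution can withstand. Tolerances answer this question when one cost is wrong. The stability radius answers it when all costs may be wrong, the error being measured in a norm.

For min-sum objectives, van Hoesel and Wagelmans [9] proved under mild conditions that computing or approximating tolerances is as hard as solving the problem. Ramaswamy *et al.* [16] treated tolerances of optimal solutions to min-max problems, and Ghosh and Sierksma [5] those of $\varepsilon$-optimal solutions. More recent work gives faster algorithms for min-max tolerances [11, 18] and studies tolerances of sets of elements [10]. Formulas and bounds for stability radii appear, for example, in [4, 6, 7]. The strongest general algorithmic result on radii known to us is due to Chakravarti and Wagelmans [2]: the $\ell_\infty$ radius of an optimal or approximate solution is polynomially computable whenever the COP is polynomially solvable. We know of no corresponding result for min-max problems and $1<p<\infty$, even in the Euclidean case.

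A *min-max COP* $\Pi$ is a collection of pairs $(G,\mathcal S)$. Here $G$ is an explicitly listed ground set of $n$ elements, and $\mathcal S$ is a family of nonempty subsets of $G$, the *feasible solutions*. An instance combines such a pair with an arbitrary nonnegative rational cost vector $c$. The objective, to be minimized, is $z_c(T)=\max_{f\in T}c_f$.

We fix a rational $\varepsilon\ge0$ and write $\theta=1+\varepsilon$. A solution $S$ is *$\varepsilon$-optimal* if $z_c(S)\le\theta z_c(T)$ for all $T\in\mathcal S$. The exponent $p\in[1,\infty]$ is also fixed, and is rational if finite. Costs remain nonnegative under all perturbations. We consider two problems.

**Problem** $\mathrm{SA}\varepsilon(\Pi)$: Tolerances
**Input:** An instance of $\Pi$ and an $\varepsilon$-optimal solution $S$.
**Output:** For each $e\in G$, the suprema $\beta_e$ and $\alpha_e$ of the increases and of the decreases of $c_e$ alone that leave $S$ $\varepsilon$-optimal.

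**Problem** $\mathrm{RAD}_p\varepsilon(\Pi)$: Stability radius
**Input:** An instance of $\Pi$ and an $\varepsilon$-optimal solution $S$.
**Output:** $\rho_p=\inf\{\|c'-c\|_p : c'\ge0,\ S\text{ is not }\varepsilon\text{-optimal for }c'\}$.

Let $\mathrm{OPT}(\Pi)$ and $\mathrm{OPT}\varepsilon(\Pi)$ be the problems of finding an optimal and an $\varepsilon$-optimal solution. Let $\mathrm{OPT}^+(\Pi)$ be $\mathrm{OPT}(\Pi)$ with some feasible solution included in the input. The two are polynomially equivalent whenever a feasible solution is easy to find.

Theorems 2 and 5 of [5] say that, if $\mathrm{OPT}\varepsilon(\Pi)$ is easy, then $\mathrm{SA}\varepsilon(\Pi)$ is easy if and only if $\mathrm{OPT}(\Pi)$ is. With unrestricted costs, however, this hypothesis already makes $\mathrm{OPT}(\Pi)$ easy (see the remark after Lemma 1). So it fails for every NP-hard problem, unless P = NP.

In this paper we remove the hypothesis, extend the equivalence to simultaneous changes, and determine how far it can be extended.

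- For $\varepsilon>0$ and every $\Pi$, polynomial solvability of $\mathrm{OPT}^+(\Pi)$ is equivalent to that of $\mathrm{SA}\varepsilon(\Pi)$, to exact polynomial computation of $\rho_1$ or $\rho_\infty$, and to the existence of a polynomial time approximation scheme for $\rho_p$ (Theorem 6).
- For $1<p<\infty$, the scheme makes $n^{O(\delta^{1-p})}$ optimization calls. No deterministic oracle algorithm has an exponent of smaller order (Theorem 8).
- For $1<p<\infty$, the existence of a fully polynomial scheme is tied to the *min-sum* version of $\Pi$ (Theorem 9). The exact radius can be NP-hard even when both versions are easy (Theorem 11).

Removing the hypothesis takes only a short argument, in the spirit of [9, 16]. The main work concerns $1<p<\infty$. In the $\ell_\infty$ norm, changing many costs is no dearer than changing one, and so the radius reduces to a few min-max problems. For finite $p$ every change is charged, and a sum appears that a min-max algorithm cannot minimize. We show that a bounded number of changes always comes close to the radius, whereas the remaining small changes can encode an NP-hard problem.

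## 2. Sensitivity analysis

We write $\mathcal P$ for the class of polynomially solvable problems, $x^+=\max\{x,0\}$, and $z=z_c$. Put
$$z^e=\min\{z(T):T\in\mathcal S,\ e\notin T\},\qquad \beta=\min_{e\in S}\beta_e ,$$
with $\min\emptyset=\infty$. An *approximation with error $\delta\in(0,1]$* of a number $\rho$ is a number in $[\rho,(1+\delta)\rho]$. A *PTAS* computes one in polynomial time for each fixed $\delta$. An *FPTAS* does so in time that is also polynomial in $1/\delta$.

A set $U\subseteq G$ *passes the feasibility test* if it contains a feasible solution. The first lemma is the classical threshold method (see [3]).

**LEMMA 1.** *Given a feasible solution, a feasibility test needs one call to $\mathrm{OPT}^+(\Pi)$, and $\mathrm{OPT}^+(\Pi)$ can be solved with $n$ feasibility tests.*

*Proof.* To test $U$, use cost $0$ on $U$ and cost $1$ elsewhere. Conversely, start with $U=G$, scan the elements by nonincreasing cost, and delete an element whenever the remaining set passes the test. Every element dearer than the optimal value is deleted. The final set is minimal among those that pass, so it is itself feasible, and hence optimal. ∎

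Now put cost $1$ on $U$ and $2+\varepsilon$ elsewhere, as in the gap argument of Sahni and Gonzalez [17]. An $\varepsilon$-optimal solution then lies in $U$ exactly when $U$ passes the test. Thus $\mathrm{OPT}\varepsilon(\Pi)\in\mathcal P$ alone implies $\mathrm{OPT}(\Pi)\in\mathcal P$, as stated above.

The next two lemmas give formulas of the kind familiar from [2, 6]. For $e\in S$, $K\subseteq G\setminus\{e\}$ and $t\ge c_e/\theta$, let
$$N(e,K,t)=\big\|\big(\theta t-c_e,\ ((c_f-t)^+)_{f\in K}\big)\big\|_p .$$
This is the size of the perturbation that raises $c_e$ to $\theta t$ and caps the costs in $K$ at $t$.

**LEMMA 2.** *We have*
$$\rho_p=\min\{N(e,T,t): e\in S,\ T\in\mathcal S,\ e\notin T,\ t\ge c_e/\theta\}.\tag{1}$$
*Moreover, if $S$ is not $\varepsilon$-optimal for $c'$ and $T$ is optimal for $c'$, then $\|c'-c\|_p\ge N(e,T,t)$ for some $e\in S\setminus T$ and $t\ge c_e/\theta$.*

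*Proof.* For each pair $(e,T)$ the minimum over $t$ exists, since $N$ is continuous and tends to infinity with $t$. If we cap the costs in $T$ at $t$ and raise $c_e$ to any value above $\theta t$, then $S$ is no longer $\varepsilon$-optimal. This gives "$\le$" in (1).

The reverse inequality follows from the second statement. To prove it, choose $e\in S$ with $c'_e=z_{c'}(S)>\theta z_{c'}(T)$. Then $e\notin T$. For $t=\max\{z_{c'}(T),c_e/\theta\}$ we have $|c'_e-c_e|\ge\theta t-c_e$, and $|c'_f-c_f|\ge(c_f-t)^+$ for all $f\in T$. ∎

**LEMMA 3.** *For $e\in S$ we have $\beta_e=\theta z^e-c_e$. Furthermore,*
$$\frac{\beta}{1+\theta}=\rho_\infty\le\rho_p\le\beta .\tag{2}$$

*Proof.* Raise $c_e$ to $x$. If $e\in T$, the required inequality $\max\{x,z(S)\}\le\theta\max\{x,z(T)\}$ always holds. If $e\notin T$, it holds exactly when $x\le\theta z(T)$. This gives $\beta_e$.

If $\beta=\infty$, the set in (1) is empty and (2) is trivial. Otherwise, every triple in (1) satisfies
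$$(\theta t-c_e)+\theta(z(T)-t)=\theta z(T)-c_e\ge\beta ,$$
so $\rho_\infty\ge\beta/(1+\theta)$. Choose $e$ and $T$ with $\theta z(T)-c_e=\beta$. The value $t=(z(T)+c_e)/(1+\theta)\ge c_e/\theta$ attains this bound, and $t=z(T)$ gives $\rho_p\le\beta$. Finally, $\|\cdot\|_\infty\le\|\cdot\|_p$. ∎

The following lemma limits the number of large changes in a worst perturbation.

**LEMMA 4.** *Let $p<\infty$, and let $(e,T,t)$ attain the minimum in (1). Put $u=\theta t-c_e$ and $x_f=(c_f-t)^+$. Then, with the convention $0^0=1$,*
$$\sum_{f\in T,\ x_f>0}x_f^{\,p-1}\le\theta u^{p-1}.$$

*Proof.* The right derivative of $N(e,T,\cdot)^p$ at $t$ is nonnegative. It equals $p$ times the right-hand side minus $p$ times the left-hand side. ∎

**THEOREM 5.** *Let $\varepsilon\ge0$ and $\mathrm{OPT}^+(\Pi)\in\mathcal P$. Then all tolerances, $\rho_1$ and $\rho_\infty$ can be computed exactly in polynomial time.*

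*For $1<p<\infty$, the radius $\rho_p$ can be approximated with error $\delta$ by $n^{O(\delta^{1-p})}$ calls to $\mathrm{OPT}^+(\Pi)$, with polynomial work per call. If $0<\rho_p<\infty$, the algorithm also finds a vector $c'$ for which $S$ is not $\varepsilon$-optimal, such that $\|c'-c\|_p\le(1+\delta)\rho_p$ and only $O(\delta^{1-p})$ costs are changed.*

*Proof.* The solution $S$ serves as the feasible solution in every call.

The claims on tolerances and on $\rho_\infty$ are essentially those of [5] and [2]; we include the short argument. Each $z^e$ is found by testing the sets $\{f\ne e:c_f\le t\}$, where $t$ runs over the costs. Let $z^e_0$ be the optimal value when $c_e$ is set to $0$. When $c_e$ is set to $x$, the optimal value is $\min\{z^e,\max\{x,z^e_0\}\}$. The value of $S$ is also an explicit piecewise linear function of $x$. Comparing the two functions gives $\alpha_e$ and $\beta_e$, and (2) gives $\rho_\infty$. If $\beta\in\{0,\infty\}$, then $\rho_p=\beta$ for all $p$, so assume $0<\beta<\infty$.

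Let $p=1$. Take the least value of $N(e,K,t)$ over all triples such that

- $e\in S$, $K\subseteq G\setminus\{e\}$ and $|K|\le\theta$;
- $t\ge c_e/\theta$, and $t$ is either $c_e/\theta$ or the cost of an element;
- $K\cup\{f\ne e:c_f\le t\}$ passes the feasibility test.

There are polynomially many triples to examine. If $T'$ is a feasible solution inside the tested set, then $N(e,K,t)\ge N(e,T',t)\ge\rho_1$. On the other hand, $N(e,T,\cdot)$ is piecewise linear, so the minimum in (1) is attained at one of the listed values of $t$. For such a minimizer, $K=\{f\in T:c_f>t\}$ has at most $\theta$ elements by Lemma 4. It yields a listed triple of value $\rho_1$.

For $1<p<\infty$ we use the following algorithm.

**ALGORITHM $\mathcal R$**
**Input:** An instance, an $\varepsilon$-optimal $S$ with $0<\beta<\infty$, and $\delta\in(0,1]$.
**Output:** An approximation of $\rho_p$ and a cost vector $c'$.

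**begin**
&emsp;$J\leftarrow\lceil9\theta(1+\theta)/\delta\rceil$; $h\leftarrow\beta/J$; $k\leftarrow\lfloor\theta J^{p-1}\rfloor$;
&emsp;**for** each $e\in S$, $j\in\{0,\dots,J+1\}$ and $K\subseteq G\setminus\{e\}$ with $|K|\le k$ **do**
&emsp;**begin**
&emsp;&emsp;$t'\leftarrow c_e/\theta+jh$; $c'\leftarrow c$;
&emsp;&emsp;$c'_e\leftarrow\theta t'+h$; $c'_f\leftarrow\min\{c_f,t'\}$ for all $f\in K$;
&emsp;&emsp;**if** $S$ is not $\varepsilon$-optimal for $c'$ **then**
&emsp;&emsp;&emsp;Record $c'$ and an approximation of $\|c'-c\|_p$ with error $\delta/3$;
&emsp;**end**
&emsp;Return the least recorded number and its vector;
**end.**

Every recorded number is at least $\rho_p$. For the upper bound, let $(e,T,t)$, $u$ and $x_f$ be as in Lemma 4, and put $K=\{f\in T:x_f>h\}$. Since $u\le\rho_p\le\beta=Jh$, Lemma 4 gives
$$|K|\,h^{p-1}\le\theta(Jh)^{p-1},$$
so $|K|\le k$. Since $t-c_e/\theta=u/\theta\le Jh$, the algorithm tries some $t'\in[t+h,t+2h]$ together with $e$ and $K$.

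Let $c'$ be the resulting vector. Every $f\in T\setminus K$ has $c_f\le t+h\le t'$, so $z_{c'}(T)\le t'$. As $z_{c'}(S)>\theta t'$, the vector $c'$ is recorded. It raises $c_e$ by at most $u+3\theta h$, and lowers each $c_f$, $f\in K$, by at most $x_f$. By (2),
$$\|c'-c\|_p\le\rho_p+3\theta h\le\Big(1+\frac{3\theta(1+\theta)}{J}\Big)\rho_p\le(1+\delta/3)\rho_p .$$
The output is therefore at most $(1+\delta/3)^2\rho_p\le(1+\delta)\rho_p$.

The loop has at most $n(J+2)(n+1)^k=n^{O(\delta^{1-p})}$ iterations. Each needs one optimization call and the approximation of some roots of rational numbers. ∎

We now prove the converse, with no assumption on $\mathrm{OPT}\varepsilon(\Pi)$.

**THEOREM 6.** *Let $\varepsilon>0$ and $p\in[1,\infty]$ be fixed as above. For every min-max COP $\Pi$ the following are equivalent:*

*(a) $\mathrm{OPT}^+(\Pi)\in\mathcal P$;*

*(b) $\mathrm{SA}\varepsilon(\Pi)\in\mathcal P$;*

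*(c) $\mathrm{RAD}_1\varepsilon(\Pi)\in\mathcal P$;*

*(d) $\mathrm{RAD}_\infty\varepsilon(\Pi)\in\mathcal P$;*

*(e) $\mathrm{RAD}_p\varepsilon(\Pi)$ has a PTAS;*

*(f) one can decide in polynomial time whether $\rho_p=0$.*

*If a feasible solution can be found in polynomial time, these are also equivalent to $\mathrm{OPT}(\Pi)\in\mathcal P$.*

*Proof.* By Theorem 5, (a) implies (b)–(e). Each of these implies (f), because by (2) any of the radii vanishes exactly when $\beta=0$.

Assume (f), and let $S$ be the given feasible solution. By Lemma 1 it suffices to test a set $U$. If $S\subseteq U$, then $U$ passes. Otherwise put cost $1$ on $U$ and cost $\theta$ elsewhere. All objective values lie in $[1,\theta]$, so $S$ is $\varepsilon$-optimal and is a valid input.

If $U$ contains a feasible solution, then any $e\in S\setminus U$ has $z^e=1$ and $\beta_e=\theta-\theta=0$. If it does not, every solution has value $\theta$, and $\beta\ge\theta^2-\theta>0$. Thus $U$ passes exactly when $\rho_p=0$. ∎

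For example, for the bottleneck traveling salesperson problem with arbitrary costs, it is NP-hard to approximate $\rho_p$, or the upper tolerances, within any finite factor.

## 3. Limits of sensitivity analysis

In this section $1<p<\infty$ and $q=p/(p-1)$. We show that statement (e) of Theorem 6 cannot be substantially strengthened. For integers $j\ge1$ let
$$r(j)=\min_{t\ge0}\big((\theta t)^p+j((1-t)^+)^p\big)^{1/p}.$$
This is the minimum of $N(e,T,\cdot)$ when $c_e=0$ and $T$ has $j$ elements of cost $1$, its other elements having cost $0$.

**LEMMA 7.** *We have $r(j)=(\theta^{-q}+j^{1-q})^{-1/q}$. There is a constant $\gamma>0$, depending only on $p$, such that for all $j\ge1$,*
$$r(2j)>(1+\gamma j^{1-q})\,r(j),\qquad r(j+1)>(1+\gamma j^{-q})\,r(j).$$

*Proof.* Apply Hölder's inequality to
$$1\le\theta^{-1}\cdot\theta t+j^{-1/p}\cdot j^{1/p}(1-t)^+ .$$
This shows that $r(j)$ is at least the stated value, and equality holds at $t=\theta^{-q}/(\theta^{-q}+j^{1-q})$. Consequently, for $i>j$,
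$$\big(r(i)/r(j)\big)^q\ge1+\tfrac12\big(j^{1-q}-i^{1-q}\big).$$
The difference in brackets equals $(1-2^{1-q})j^{1-q}$ for $i=2j$, and is at least $(q-1)(2j)^{-q}$ for $i=j+1$. Now use $(1+x)^{1/q}\ge1+x/(2q)$ for $0\le x\le1$. ∎

We use a result of Karthik, Laekhanukit and Manurangsi [12]. Under the Exponential Time Hypothesis (ETH), there is no algorithm running in time $f(k)n^{o(k)}$, with $f$ computable, that finds a dominating set of size at most $2k$ in every $n$-vertex graph having one of size at most $k$.

**THEOREM 8.** *Let $\varepsilon\ge0$.*

*(i) Let $0<\delta\le\min\{1,\gamma\}$, $k=\lfloor(\gamma/\delta)^{p-1}\rfloor$ and $n>2k$. Suppose a deterministic algorithm approximates $\rho_p$ with error $\delta$, and accesses $\mathcal S$ only through an oracle returning an optimal solution for any submitted costs. Then it makes at least $((n-1)/(2k))^k$ calls on some instance with $n$ elements.*

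*(ii) Under ETH, for the min-max dominating set problem, a vector $c'$ for which $S$ is not $\varepsilon$-optimal and $\|c'-c\|_p\le(1+\delta)\rho_p$ cannot be found in time $f(\delta)n^{o(\delta^{1-p})}$, for any computable $f$. This holds on instances with costs $0$ and $1$ and with $0<\rho_p<\infty$.*

*Proof.* In both parts we take $S=\{e\}$, $c_e=0$, and all other costs equal to $1$. By (1), $\rho_p=r(j)$, where $j$ is the least size of a feasible solution avoiding $e$. Since $q-1=1/(p-1)$, Lemma 7 gives $(1+\delta)r(k)<r(2k)$ whenever $k\le(\gamma/\delta)^{p-1}$.

(i) Let $\mathcal S_0$ consist of $\{e\}$ and all $2k$-subsets of $G\setminus\{e\}$. For a $k$-subset $K$ of $G\setminus\{e\}$, let $\mathcal S_K=\mathcal S_0\cup\{K\}$. The radii are $r(2k)$ and $r(k)$, so the algorithm must give different outputs for $\mathcal S_0$ and $\mathcal S_K$.

Answer each call by the better of $\{e\}$ and a set $B$ of $2k$ cheapest elements of $G\setminus\{e\}$. This answer is correct for $\mathcal S_0$. It is also correct for $\mathcal S_K$ unless $K\subseteq B$. Each call therefore excludes at most $\binom{2k}{k}$ sets $K$, and all of them must be excluded. The number of calls is at least
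$$\binom{n-1}{k}\Big/\binom{2k}{k}\ge\Big(\frac{n-1}{2k}\Big)^k .$$

(ii) Let $H$ have a dominating set of size at most $k$, and add a vertex $e$ adjacent to all its vertices. The feasible solutions avoiding $e$ are the dominating sets of $H$. Choose a rational $\delta\le\min\{1,\gamma k^{1-q}\}$ of order $k^{1-q}$. Obtain $c'$, and compute an optimal solution $T$ for $c'$ by Lemma 1. By Lemma 2, $e\notin T$ and
$$r(|T|)\le\|c'-c\|_p\le(1+\delta)r(k)<r(2k).$$
Thus $|T|<2k$. Since $\delta^{1-p}=\Theta(k)$, the stated running time would contradict [12]. ∎

Let $\mathrm{SUM}(\Pi)$ be the problem of computing $\min_{T\in\mathcal S}w(T)$, where $w(T)=\sum_{f\in T}w_f$, given weights $w\ge0$ and a feasible solution. The first part of the next theorem fixes a threshold to obtain a min-sum problem, as is also done in bottleneck weight reduction problems [1].

**THEOREM 9.** *(i) If $\varepsilon\ge0$ and $\mathrm{SUM}(\Pi)$ has an FPTAS, then so does $\mathrm{RAD}_p\varepsilon(\Pi)$.*

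*(ii) If $\varepsilon>0$ and $\mathrm{RAD}_p\varepsilon(\Pi)$ has an FPTAS, then $\mathrm{SUM}(\Pi)$ with weights in $\{0,1\}$ is in $\mathcal P$.*

*Proof.* (i) An approximation of $\mathrm{SUM}(\Pi)$ distinguishes zero from nonzero, so it provides feasibility tests. Hence we can compute $\beta$, and may assume $0<\beta<\infty$. Restricting $t$ in (1) to the grid of Algorithm $\mathcal R$ increases the minimum by at most $\theta h\le\delta\rho_p$.

For each $e\in S$ with $z^e<\infty$ and each grid value $t$, minimizing $N(e,T,t)^p$ is a min-sum problem with weights $((c_f-t)^+)^p$, plus the constant $(\theta t-c_e)^p$. Replace these numbers by rational approximations with error $\delta$. Exclude $e$ by giving it a weight larger than the total of the others, and apply the FPTAS. These $O(n/\delta)$ calls approximate $\rho_p$ with error $O(\delta)$.

(ii) Let $S$ be the given feasible solution and $w^*$ the optimal sum. By Theorem 6 we can test whether $w^*=0$. If $w^*\ge1$, put $c=w$. All solutions then have min-max value $1$, so $S$ is optimal.

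For a pair $(e,T)$ in (1), the minimum over $t$ is $r(w(T))$ if $w_e=0$. It is $(\varepsilon/\theta)r(w(T))$ if $w_e=1$, as the substitution $t=(1+\varepsilon s)/\theta$ shows. Hence
$$\rho_p\ge(\varepsilon/\theta)\,r(w^*).$$
Equality holds if $w^*<w(S)$, because a solution of weight $w^*$ then avoids some $e\in S$ with $w_e=1$. So either $\rho_p=(\varepsilon/\theta)r(j)$ with $j=w^*<w(S)$, or $\rho_p\ge(\varepsilon/\theta)r(w(S))$ and $w^*=w(S)$. By Lemma 7, an approximation with error of order $n^{-q}$ separates all these cases. ∎

It remains to consider exact computation. Given a finite set $W$ and $D\subseteq W\times W$, call $X\subseteq W$ *closed* if $(\nu,\nu')\in D$ and $\nu\in X$ imply $\nu'\in X$. Call a function of $X$ *affine* if it is an integer constant plus a sum of integer weights of the members of $X$. Let $\operatorname{ind}(H)$ denote the largest size of an independent set in a graph $H$.

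Minimizing a linear function minus a square over a polytope is NP-hard [14], but we need a version for closed sets. Its proof combines geometrically growing weights, as in Matsui [13], with the doubling of variables used in roof duality [8].

**LEMMA 10.** *From a graph $H$ with $m\ge2$ vertices one can construct in polynomial time $W$, $D$ and affine functions $A$, $B$ such that*
$$\min\{A(X)-B(X)^2:X\text{ closed}\}=-\operatorname{ind}(H).$$

*Proof.* Let $H$ have vertices $1,\dots,m$. The set $W$ has nodes $i'$ and $i''$ for every $i$, and a node $\nu_{ij}$ for every ordered pair $i\ne j$. The set $D$ consists of the pairs $(\nu_{ij},i')$ and $(\nu_{ij},j'')$.

Let $u_i$, $v_i$ and $y_{ij}$ be the indicators of $i'\in X$, $i''\notin X$ and $\nu_{ij}\in X$. Then $X$ is closed exactly when $y_{ij}\le u_i(1-v_j)$ for all $i\ne j$. Let $h_{ij}$ be the indicator that $i$ and $j$ are adjacent, put $w_i=m4^i$, and define
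$$A=\sum_{i\ne j}(4w_iw_j+h_{ij})(u_i-y_{ij})+2\sum_iw_i^2(u_i+v_i)-\sum_iu_i,$$
$$B=\sum_iw_i(u_i+v_i).$$

For fixed $u$ and $v$, the best choice is $y_{ij}=u_i(1-v_j)$, which gives $u_i-y_{ij}=u_iv_j$. Using $u_i+v_i-2u_iv_i=(u_i-v_i)^2$, we then obtain
$$A-B^2=Q+\sum_{i\ne j}h_{ij}u_iv_j-\sum_iu_i,$$
where
$$Q=2\sum_iw_i^2(u_i-v_i)^2-\Big(\sum_iw_i(u_i-v_i)\Big)^2 .$$

If $u\ne v$, let $l$ be the largest index at which they differ. Then
$$Q\ge2w_l^2-\big(\tfrac43w_l\big)^2=\tfrac29w_l^2>m,$$
so $A-B^2>0$. If $u=v$ is the indicator vector of a set $I$, then $Q=0$, and $A-B^2$ is twice the number of edges inside $I$, minus $|I|$. Deleting an endpoint of such an edge lowers this value, so its minimum is $-\operatorname{ind}(H)$. ∎

In the *min-max cut problem*, $G$ is the edge set of an undirected graph with terminals $s$ and $s'$. A set of edges is feasible if its removal separates the terminals. Both the min-max and the min-sum versions are polynomially solvable.

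**THEOREM 11.** *Fix rationals $\varepsilon\ge0$ and $p\in(1,\infty)$. Given an instance of the min-max cut problem, an optimal solution $S$ and a rational $R$, it is NP-hard to decide whether $\rho_p^{\,p}\le R$.*

*Proof.* We reduce from the independent set problem, using the data of Lemma 10. Constants in $O(\cdot)$ depend only on $p$ and $\varepsilon$.

*The graph.* We represent closed sets by cuts, following the idea of Picard [15]. The vertices are $s$, $s'$, a vertex $o$, and the members of $W$. There is an edge $e=\{s,o\}$, and $S=\{e\}$. We also introduce the following *links*, counted with multiplicity:

- $\{o,\nu\}$ and $\{\nu,s'\}$ for each $\nu\in W$;
- $\{\nu,\nu'\}$, $\{\nu,s'\}$ and $\{o,\nu'\}$ for each $(\nu,\nu')\in D$.

Say that $X\subseteq W$ *cuts* a link if exactly one of its ends lies in $X\cup\{o\}$. One link of each pair of the first kind is cut. Of a triple of the second kind, all three links are cut if $\nu\in X$ and $\nu'\notin X$, and exactly one is cut otherwise. So $X$ cuts exactly $\mu=|W|+|D|$ links if it is closed, and at least $\mu+2$ if it is not.

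Assign integers $A_\ell$ and $B_\ell$ to the links so that their sums over the links cut by $X$ are $A(X)$ and $B(X)$. To do so, put the weight of $\nu$ on the link $\{\nu,s'\}$ of the first kind, add the constant term to both links of one fixed pair of the first kind, and use zero elsewhere.

*The costs.* Let $\kappa$ be the denominator of $p$, and let $g=2^\kappa$. Let $Y$ be the least multiple of the denominator of $\theta$ with $Y\ge\mu(1+g^{p-1})$, and let $\omega=Y^\kappa$. The powers of $g$ and $\omega$ with exponents $p$, $p-1$ and $p-2$ are rational, and
$$M=\theta\omega^{p-1}-\mu(1+g^{p-1})\tag{3}$$
is a nonnegative integer. Both $\omega$ and $M$ are $m^{O(1)}$. Put
$$P=\tfrac12p(p-1),\qquad C=\theta^2\omega^{p-2}+M+\mu(1+g^{p-2})\ge1 .$$

For each link $\ell$ define rationals $a_\ell,b_\ell,d_\ell$ by
$$a_\ell+g^{p-1}b_\ell=0,\qquad a_\ell+g^{p-2}b_\ell=CB_\ell,\qquad \frac pPg^{p-1}d_\ell+a_\ell^2+g^{p-2}b_\ell^2=CA_\ell .\tag{4}$$
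The system is uniquely solvable because $g\ne1$. The number
$$L=2+\sum_\ell\big(|a_\ell|+|b_\ell|+|d_\ell|+|B_\ell|\big)$$
is at most $2^{m^{O(1)}}$. Let $\eta=2^{-m^\lambda}$, where the integer constant $\lambda$ is large enough for the estimates below. Each of them only requires $L^3\eta$ to be smaller than a fixed inverse polynomial in $m$.

Give $e$ cost $0$, so that $S$ is optimal. Join $o$ to $s'$ by $M$ parallel edges of cost $\omega/\theta+1$. Replace each link $\ell$ by two parallel edges, of positive costs
$$\omega/\theta+1+\eta a_\ell\qquad\text{and}\qquad\omega/\theta+g+\eta b_\ell+\eta^2d_\ell .$$
This construction takes polynomial time.

A set of edges avoiding $e$ is feasible exactly when it contains the $M$ edges and both edges of every link cut by some $X$. Adding further edges cannot decrease $N$. Writing $t=\omega/\theta+\tau$ in (1), we get $\rho_p^{\,p}=\min_X\min_{\tau\ge-\omega/\theta}F_X(\tau)$, where $F_X$ is the convex function
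$$F_X(\tau)=(\omega+\theta\tau)^p+M((1-\tau)^+)^p+\sum_{\ell\text{ cut by }X}\Big[((1+\eta a_\ell-\tau)^+)^p+((g+\eta b_\ell+\eta^2d_\ell-\tau)^+)^p\Big].$$
Put $F_0=\omega^p+M+\mu(1+g^p)=m^{O(1)}$ and $\Delta=PC\eta^2$.

*Closed sets.* Let $X$ be closed, and let $\tau=\eta\sigma$ with $|\sigma|\le L$. Every base of a $p$-th power in $F_X$ differs from one of $1,g,\omega$ by at most $2\theta L\eta\le\frac12$. We may therefore drop the positive parts and expand to second order in $\eta$, with total remainder at most $m^{O(1)}L^3\eta^3\le\Delta/10$ in absolute value.

The constant term is $F_0$. The coefficient of $\eta$ is
$$p\sigma\big(\theta\omega^{p-1}-M-\mu(1+g^{p-1})\big)+p\sum_{\ell\text{ cut}}(a_\ell+g^{p-1}b_\ell),$$
which vanishes by (3) and (4). The coefficient of $\eta^2$ is
$$P(\theta^2\omega^{p-2}+M)\sigma^2+\sum_{\ell\text{ cut}}\Big[P(a_\ell-\sigma)^2+Pg^{p-2}(b_\ell-\sigma)^2+pg^{p-1}d_\ell\Big],$$
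which equals $PC(\sigma^2-2\sigma B(X)+A(X))$ by (4). Thus
$$\Big|F_X(\eta\sigma)-F_0-\Delta\big[(\sigma-B(X))^2+A(X)-B(X)^2\big]\Big|\le\Delta/10 .\tag{5}$$

Since $|B(X)|+1\le L$, inequality (5) shows that $F_X(\eta\sigma)$ is larger at $\sigma=B(X)\pm1$ than at $\sigma=B(X)$. By convexity, the global minimum lies between these two points. Hence
$$\Big|\min_\tau F_X(\tau)-F_0-\Delta\big(A(X)-B(X)^2\big)\Big|\le\Delta/10 .\tag{6}$$

*Sets that are not closed.* Let $X$ not be closed, and first set $\eta=0$. Then
$$F_X(\tau)\ge\Phi(\tau)+2((g-\tau)^+)^p,$$
where
$$\Phi(\tau)=(\omega+\theta\tau)^p+(M+\mu)((1-\tau)^+)^p+\mu((g-\tau)^+)^p .$$
Each term of $\Phi$ lies above its tangent at $0$, and by (3) these tangents add up to the constant $F_0$.

For $\tau\le1$ this gives $F_X(\tau)\ge F_0+2(g-1)^p\ge F_0+2$. For $\tau\ge1$, the term $((1-\tau)^+)^p=0$ exceeds its tangent $1-p\tau$ by at least $p-1$. In both cases,
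$$F_X(\tau)\ge F_0+\min\{2,p-1\}.$$

Restoring $\eta$ changes $F_X(\tau)^{1/p}$ by at most $L\eta$, by the triangle inequality. As $F_0=m^{O(1)}$, we have
$$L\eta<(F_0+\min\{2,p-1\})^{1/p}-F_0^{1/p}.$$
So $F_X(\tau)>F_0$ for all $\tau$.

*Conclusion.* By (6) and Lemma 10, the minimum over closed sets is within $\Delta/10$ of $F_0-\Delta\operatorname{ind}(H)$. In particular it is below $F_0$, so it equals $\rho_p^{\,p}$. Therefore
$$\operatorname{ind}(H)\ge k\iff\rho_p^{\,p}\le F_0-\Delta\big(k-\tfrac12\big).$$
∎

The gap in this reduction has polynomially many bits, so the hardness does not come from comparing irrational numbers. Parallel edges are not essential either: replacing each edge other than $e$ by a path of two edges of the same cost leaves (1) unchanged.

Theorem 6 characterizes, for each fixed rational $\varepsilon>0$, the min-max problems whose sensitivity analysis is easy. Theorems 6 and 11 together show that, unless P = NP, the equivalence between optimization and *exact* computation of the radius holds for all min-max COPs when $p=1$ or $p=\infty$, and for no other rational $p$. For the other values it holds at the level of approximation schemes, and Theorems 5 and 8 determine the order of the exponent in the number of optimization calls.

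The min-max cut problem shows all these cases at once. Its tolerances and its $\ell_1$ and $\ell_\infty$ radii are polynomially computable, while its Euclidean radius has an FPTAS and is NP-hard to compute exactly. We leave open whether the gap between general weights and 0-1 weights in Theorem 9 can be closed.

## References

[1] R. E. Burkard, Y. Lin, and J. Zhang, *Weight reduction problems with certain bottleneck objectives*, European J. Oper. Res. 153 (2004), 191–199.

[2] N. Chakravarti and A. P. M. Wagelmans, *Calculation of stability radii for combinatorial optimization problems*, Oper. Res. Lett. 23 (1998), 1–7.

[3] J. Edmonds and D. R. Fulkerson, *Bottleneck extrema*, J. Combin. Theory 8 (1970), 299–306.

[4] V. A. Emelichev and V. V. Korotkov, *On stability radius of effective solution of vector quadratic Boolean bottleneck problem*, Diskretn. Anal. Issled. Oper. 18 (2011), no. 6, 3–16.

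[5] D. Ghosh and G. Sierksma, *On the complexity of determining tolerances for ε-optimal solutions to min-max combinatorial optimization problems*, Appl. Math. (Warsaw) 30 (2003), 305–313.

[6] E. N. Gordeev and V. K. Leontev, *Stability in bottleneck problems*, Comput. Math. Math. Phys. 20 (1981), 275–280.

[7] E. N. Gordeev, *Stability analysis in optimization problems on matroids in the metric $l_1$*, Cybernet. Systems Anal. 37 (2001), 251–259.

[8] P. L. Hammer, P. Hansen, and B. Simeone, *Roof duality, complementation and persistency in quadratic 0-1 optimization*, Math. Programming 28 (1984), 121–155.

[9] S. van Hoesel and A. P. M. Wagelmans, *On the complexity of postoptimality analysis of 0/1 programs*, Discrete Appl. Math. 91 (1999), 251–263.

[10] G. Jäger and M. Turkensteen, *Extending single tolerances to set tolerances*, Discrete Appl. Math. 247 (2018), 197–215.

[11] —, —, *Computation of lower tolerances of combinatorial bottleneck problems*, Discrete Optim. 56 (2025), 100887.

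[12] Karthik C. S., B. Laekhanukit, and P. Manurangsi, *On the parameterized complexity of approximating dominating set*, J. ACM 66 (2019), art. 33; arXiv:1711.11029.

[13] T. Matsui, *NP-hardness of linear multiplicative programming and related problems*, J. Global Optim. 9 (1996), 113–119.

[14] P. M. Pardalos and S. A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard*, J. Global Optim. 1 (1991), 15–22.

[15] J.-C. Picard, *Maximal closure of a graph and applications to combinatorial problems*, Management Sci. 22 (1976), 1268–1272.

[16] R. Ramaswamy, N. Chakravarti, and D. Ghosh, *Complexity of determining exact tolerances for min-max combinatorial optimization problems*, SOM Report No. 00A22, Univ. of Groningen, 2000.

[17] S. Sahni and T. Gonzalez, *P-complete approximation problems*, J. ACM 23 (1976), 555–565.

[18] M. Turkensteen and G. Jäger, *Efficient computation of tolerances in the sensitivity analysis of combinatorial bottleneck problems*, Theoret. Comput. Sci. 937 (2022), 1–21.
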